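\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}
\allowdisplaybreaks[1]

\title{\bf Zero-temperature limit and condensation of the Tsallis Schr\"odinger bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Tsallis Schr\"odinger bridge, the coupling closest to the $q$-exponential Gibbs kernel in Tsallis relative entropy, for the cost $|x-y|^p$ on $\R^d$ and $1<q\le2$. Unlike the classical bridge, it does not approximate the Monge--Kantorovich problem as the temperature $\ep$ tends to zero. We identify its $\Gamma$-limit. When $\gamma=p-d(q-1)\ge0$, the limit value defines a metric, and the limit plan consists of a diffuse part and a condensate of mass that does not move. For $\gamma>0$ and arbitrary compactly supported marginals, we prove the sharp convergence rate $\ep^{\gamma/p}$. For $q<2$ we find the exact constant, which depends on the limit plan only through its condensate. Finally, we show that almost all of the mass stays at rest under a small smooth perturbation of one marginal if and only if $0\le\gamma<1$.
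\end{abstract}

\section{Introduction}\label{sec:intro}

A basic link between statistical physics and optimal transport is that the Schr\"odinger bridge converges to an optimal transport plan as the temperature tends to zero. We ask what the corresponding bridge of Tsallis statistical mechanics converges to, and how much of the mass it actually moves.

Let $X\subset\R^d$ be a closed ball, let $\mu,\nu\in\mathcal P(X)$, and let $c(x,y)=|x-y|^p$ with $p>0$. We write $P=\mu\otimes\nu$ and denote the set of couplings by $\Pi(\mu,\nu)$. The classical bridge minimizes $\ep\,\mathrm{KL}(\pi,e^{-c/\ep}P)$ over $\Pi(\mu,\nu)$, where $\mathrm{KL}$ is the Kullback--Leibler divergence. This functional equals $\int c\,d\pi+\ep\,\mathrm{KL}(\pi,P)$. As $\ep\to0$, one recovers the Monge--Kantorovich problem
\[
\OT=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi
\]
(see \cite{Mik,Leo,CDPS}, and \cite{CPT} for convergence rates).

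For $q>1$, the Tsallis relative entropy of $\pi$ with respect to a finite measure $\lambda$ is
\[
D_q(\pi,\lambda)=\frac1{q-1}\int\left[\Big(\frac{d\pi}{d\lambda}\Big)^q-\frac{d\pi}{d\lambda}\right]d\lambda
\]
if $\pi\ll\lambda$, and $+\infty$ otherwise. The two forms of the classical problem now have different analogues. The first is the regularized problem
\begin{equation}\label{eq:ROT}
\OT_{q,\ep}=\min_{\pi\in\Pi(\mu,\nu)}\left\{\int c\,d\pi+\ep D_q(\pi,P)\right\}.
\end{equation}
Its convergence to $\OT$ is well understood. Rates were obtained by Eckstein--Nutz \cite{EN} and Suguro--Yachimura \cite{SY1}. For the quadratic cost, the exact leading term was found by Garriz-Molina--Gonz\'alez-Sanz--Mordant \cite{GGM} for $q=2$. Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN} extended it to $q>1$, for absolutely continuous marginals with a regular Brenier map.

The second analogue, proposed in the last section of \cite{SY1}, is the \emph{Tsallis Schr\"odinger bridge problem}
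\begin{equation}\label{eq:SB}
\SB_{q,\ep}=\min_{\pi\in\Pi(\mu,\nu)}\ep D_q(\pi,\mathcal K_{q,\ep}),\qquad
\mathcal K_{q,\ep}=\exp_q\Big(-\frac c\ep\Big)P,
\end{equation}
where $\exp_q(-s)=(1+(q-1)s)^{-1/(q-1)}$ for $s\ge0$. A quantitative comparison of \eqref{eq:ROT} and \eqref{eq:SB} was left open there. In \cite{SY2}, the same authors showed for $1<q\le2$ that \eqref{eq:SB} has a unique minimizer $\pi_\ep$, and that $\SB_{q,\ep}$ is within $C_\ep(q-1)$ of the classical value. Their constant $C_\ep$ is exponentially large in $1/\ep$. To our knowledge, the limit $\ep\to0$ of \eqref{eq:SB} at fixed $q$ has not been studied.

Throughout the paper, $1<q\le2$, and we set
\[
\gamma=p-d(q-1),\qquad r=\frac1{q-1},\qquad q'=\frac q{q-1}=r+1 .
\]
Thus $pr=d+\gamma r$. Let $F_\ep(\pi)=\ep D_q(\pi,\mathcal K_{q,\ep})$ on $\Pi(\mu,\nu)$, and $F_\ep=+\infty$ on the rest of $\mathcal P(X\times X)$. For a coupling $\pi=\rho P$, substituting the kernel gives
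\begin{equation}\label{eq:identity}
F_\ep(\pi)=\int c\,\rho^q\,dP+\frac\ep{q-1}\left(\int\rho^q\,dP-1\right).
\end{equation}
This is a form of the identity in \cite[Proposition 1.1]{SY2}. The first term is the unnormalized $q$-expectation of $c$ in the sense of \cite{CT}. It penalizes concentration everywhere except on the diagonal $\Delta=\{x=y\}$, which suggests the following definition. We write $\iota(x)=(x,x)$.

\begin{dfn}[Condensate and limit functionals]
If the restriction of $\pi\in\Pi(\mu,\nu)$ to the complement of $\Delta$ is absolutely continuous with respect to $P$, we write
\[
\pi=\rho P+\iota_\#m\quad\text{with }\rho=0\text{ on }\Delta,\qquad F(\pi)=\int c\,\rho^q\,dP,
\]
and call the measure $m$ the condensate of $\pi$. For all other $\pi\in\mathcal P(X\times X)$ we set $F(\pi)=+\infty$. We also set $F^{\mathrm{ac}}(\pi)=F(\pi)$ if $\pi(\Delta)=0$, and $F^{\mathrm{ac}}(\pi)=+\infty$ otherwise.
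\end{dfn}

We now state the main results. The first identifies the zero-temperature limit.

\begin{thm}[$\Gamma$-convergence]\label{thm:gamma}
As $\ep\to0$, the following hold in the narrow topology.
\begin{enumerate}[(i)]
\item If $\gamma\ge0$, then $F_\ep$ $\Gamma$-converges to $F$ for all $\mu,\nu\in\mathcal P(X)$.
\item If $\gamma<0$ and $\mu,\nu$ have bounded densities, then $F_\ep$ $\Gamma$-converges to $F^{\mathrm{ac}}$.
\end{enumerate}
In both cases the limit functional has a unique minimizer $\pi_*=\rho_*P+\iota_\#m_*$. Moreover, $\pi_\ep\to\pi_*$ narrowly, and $\SB_{q,\ep}$ converges to the minimum value $\SB_{q,0}=\SB_{q,0}(\mu,\nu)$.
\end{thm}

\begin{rem}
Suppose that $p>1$ and that $\mu\ne\nu$ have bounded densities. The Monge--Kantorovich plan is concentrated on a graph \cite{GM}, which is $P$-null, so its limit energy is infinite. In particular, it differs from $\pi_*$. The values also differ in general. For $d=1$, $\mu=\frac12(\delta_0+\delta_1)$ and $\nu=(\frac12-t)\delta_0+(\frac12+t)\delta_1$ with $0<t<\frac12$, we have $\OT=t$ and $\SB_{q,0}=t^q(\frac14+\frac t2)^{1-q}<t$. Hence the gap between \eqref{eq:ROT} and \eqref{eq:SB} need not vanish as $\ep\to0$.
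\end{rem}

The limit problem has its own duality and its own metric. For bounded Borel functions $f,g$ on $X$, define
\[
J_0(f,g)=q\left(\int f\,d\mu-\int g\,d\nu\right)-(q-1)\int\frac{(f(x)-g(y))_+^{q'}}{|x-y|^{d+\gamma r}}\,dP,
\]
with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

\begin{thm}[The limit problem]\label{thm:dual}
Let $\gamma\ge0$.
\begin{enumerate}[(i)]
\item We have $\SB_{q,0}=\max J_0$, and there is a maximizer with $|f|,|g|\le2(1+\max c)$. Every maximizer satisfies $f\le g$ $(\mu\wedge\nu)$-a.e., $f=g$ $m_*$-a.e., and
\begin{equation}\label{eq:opt}
c\,\rho_*^{q-1}=(f(x)-g(y))_+\quad P\text{-a.e.},\qquad \int f\,d\mu-\int g\,d\nu=\SB_{q,0}.
\end{equation}
\item The function $\SB_{q,0}^{1/\max\{p,q\}}$ is a metric on $\mathcal P(X)$.
\end{enumerate}
\end{thm}

For $f=g$, the last term of $J_0$ is a weighted Gagliardo energy of order $\gamma/q$ and exponent $q'$. The dual problem thus resembles a nonlocal two-membranes problem (compare \cite{CDS}), and the condensate lies in the contact set. Superlinear costs in congested transport \cite{CJS} and distances interpolating between Wasserstein and dual Sobolev distances \cite{DNS} have been studied before. Those models are defined through paths or fluxes, whereas $F$ depends on the density of the coupling itself.

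Our next result gives the convergence rate. It requires no regularity of the marginals or of $\pi_*$.

\begin{thm}[Convergence rate]\label{thm:rate}
Let $\gamma>0$ and $\mu,\nu\in\mathcal P(X)$. There is a constant $C=C(d,p,q,X)$ such that
\begin{equation}\label{eq:rate}
0\le\SB_{q,\ep}-\SB_{q,0}\le C\ep^{\gamma/p}\qquad(0<\ep\le q-1).
\end{equation}
Let $u,v,w$ be the Lebesgue densities of the absolutely continuous parts of $\mu,\nu,m_*$. If $q<2$, then
\begin{equation}\label{eq:exact}
\lim_{\ep\to0}\frac{\SB_{q,\ep}-\SB_{q,0}}{\ep^{\gamma/p}}=K_{d,p,q}\int_{\{w>0\}}\frac{w^q}{(uv)^{q-1}}\,dx<\infty,
\end{equation}
where
\[
K_{d,p,q}=\frac1{q-1}\left(\int_{\R^d}\exp_q(-|z|^p)\,dz\right)^{1-q}.
\]
If $q=2$, the lower limit is at least the right-hand side of \eqref{eq:exact}.
\end{thm}

\begin{rem}
If $\mu=\nu$ has a density $u$, then $m_*=\mu$ and the integral in \eqref{eq:exact} equals $\int_{\{u>0\}}u^{2-q}\,dx$. Hence the exponent in \eqref{eq:rate} is sharp. For $p=2$ it is $1-d(q-1)/2$, which is smaller than the exponent $2/(2+d(q-1))$ for \eqref{eq:ROT} in \cite{EN,CGN}. For $q<2$, the order $\ep^{\gamma/p}$ is attained exactly when the condensate has a nonzero absolutely continuous part.
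\end{rem}

It remains to decide when a large condensate forms between different marginals. Since the diagonal costs nothing for all $\gamma\ge0$, one might expect nearby marginals to leave almost all of their mass at rest throughout this range. In fact there is a second transition, at $\gamma=1$.

\begin{thm}[Sharp range of condensation]\label{thm:window}
Let $\Omega\subset X$ be open and convex. Suppose that $\mu(\Omega)=1$ and that $\mu$ has a bounded density which is positive and $C^2$ in $\Omega$. Let $0\not\equiv\psi\in C_c^2(\Omega)$ satisfy $\int\psi\,d\mu=0$. For small $t>0$, let $\nu_t=(1+t\psi)\mu$, and let $m_t$ be the condensate of the limit plan from $\mu$ to $\nu_t$.
\begin{enumerate}[(i)]
\item If $\gamma<0$, then $m_t=0$.
\item If $0\le\gamma<1$, then $\lim_{t\to0}m_t(X)=1$.
\item If $\gamma\ge1$, then $\limsup_{t\to0}m_t(X)<1$.
\end{enumerate}
Moreover, up to positive constant factors as $t\to0$,
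\begin{equation}\label{eq:response}
\SB_{q,0}(\mu,\nu_t)\asymp
\begin{cases}
t^q&\text{if }0\le\gamma<q,\\
t^q\,(\log\frac1t)^{1-q}&\text{if }\gamma=q,\\
t^\gamma&\text{if }\gamma>q.
\end{cases}
\end{equation}
\end{thm}

\begin{rem}
For the quadratic cost and $d\ge2$, the range in (ii) is
\[
1+\frac1d<q\le1+\frac2d .
\]
Part (ii) follows from a quantitative local estimate, Proposition \ref{prop:rest}, which also covers other perturbations. For example, let $0\le\gamma<1$ and $q<2$, and translate the uniform measure on a cube by a small vector. The limit bridge then moves only a vanishing fraction of the mass, while the Monge--Kantorovich plan for $p>1$ moves all of it.
\end{rem}

The remaining sections are arranged as follows. Section \ref{sec:prelim} contains two approximation lemmas. In Section \ref{sec:gamma}, we prove Theorems \ref{thm:gamma} and \ref{thm:dual}. Section \ref{sec:rate} is devoted to Theorem \ref{thm:rate}, and Section \ref{sec:window} to Theorem \ref{thm:window}.

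\section{Preliminaries}\label{sec:prelim}

We use the length scale $h=(\ep/(q-1))^{1/p}$ and write, for $h\ge0$,
\[
c_h=c+h^p,\qquad\|\rho\|_h=\left(\int c_h|\rho|^q\,dP\right)^{1/q}.
\]
By \eqref{eq:identity} and Jensen's inequality, every coupling $\rho P$ satisfies
\begin{equation}\label{eq:Fh}
F_\ep(\rho P)=\|\rho\|_h^q-h^p\ge\|\rho\|_0^q=F(\rho P).
\end{equation}
We use Young's inequality in the form
\begin{equation}\label{eq:young}
a\rho^q\ge q\rho s-(q-1)s_+^{q'}a^{-r}\qquad(a>0,\ \rho\ge0,\ s\in\R),
\end{equation}
where equality holds if and only if $a\rho^{q-1}=s_+$. Densities on $X\times X$ are taken with respect to $P$. Until Section \ref{sec:window}, $C$ denotes constants depending only on $d,p,q,X$.

\subsection{Block approximation of subcouplings}

A \emph{subcoupling} is a nonnegative measure $\lambda$ on $X\times X$ with marginals $a\mu$ and $b\nu$, where $0\le a,b\le1$. If its mass $M$ is positive, its \emph{product} is the measure with density $a(x)b(y)/M$. The product has the same marginals as $\lambda$, and
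\begin{equation}\label{eq:product}
\int\Big(\frac{a(x)b(y)}M\Big)^q\,dP\le M^{2-q},
\end{equation}
because $a^q\le a$ and $b^q\le b$. By concavity, positive numbers $M_1,\dots,M_n$ satisfy
\begin{equation}\label{eq:concave}
\sum_{i=1}^nM_i^{2-q}\le n^{q-1}\Big(\sum_{i=1}^nM_i\Big)^{2-q}.
\end{equation}

Partition $\R^d$ into a grid of half-open cubes of side $\ell$. For each pair of cubes with $\lambda(Q\times Q')>0$, replace $\lambda|_{Q\times Q'}$ by its product. The resulting measure has the same marginals as $\lambda$ and a bounded density, which we denote by $\sigma_\ell[\lambda]$. This is a variant of the block approximation of \cite{CDPS}. For a measure $m\le\mu\wedge\nu$ on $X$, we write $\sigma_\ell[m]=\sigma_\ell[\iota_\#m]$. Set $\kappa=1+2\sqrt d$.

\begin{lem}\label{lem:block}
Let $0<\ell\le1$, and let $\lambda$ be a subcoupling of mass $M$ concentrated on $\{|x-y|\le\ell\}$. Then $\sigma_\ell[\lambda]$ vanishes on $\{|x-y|>\kappa\ell\}$, and
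\[
\int\sigma_\ell[\lambda]^q\,dP\le C\ell^{-d(q-1)}M^{2-q}.
\]
If $q<2$ and $m\le\mu\wedge\nu$ is singular with respect to Lebesgue measure, then $\int\sigma_\ell[m]^q\,dP=o(\ell^{-d(q-1)})$ as $\ell\to0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:block}]
At most $C\ell^{-d}$ blocks have positive mass, and they all lie in $\{|x-y|\le\kappa\ell\}$. Thus \eqref{eq:product} and \eqref{eq:concave} give the first assertion.

The second is proved as for singular measures in quantization theory \cite{GL}. Given $\delta>0$, choose a compact Lebesgue null set $S$ with $m(X\setminus S)\le\delta$. Only $o(\ell^{-d})$ cubes meet $S$. Applying \eqref{eq:concave} separately to these cubes and to the others gives the bound $(o(1)+C\delta^{2-q})\ell^{-d(q-1)}$.
\end{proof}

\subsection{Approximation of mass on the diagonal}

\begin{lem}\label{lem:free}
Let $\gamma\ge0$ and $m\le\mu\wedge\nu$. There are bounded densities $\tau_n\ge0$ such that both marginals of $\tau_nP$ equal $m$, $\tau_nP\to\iota_\#m$ narrowly, and $\|\tau_n\|_0\to0$.
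\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:free}]
To include the case $\gamma=0$, we average over scales and set
\[
\tau_n=\frac1n\sum_{j=n+1}^{2n}\sigma_{2^{-j}}[m].
\]
The first two properties follow from the construction. Let $A_i=\{\kappa2^{-i-1}<|x-y|\le\kappa2^{-i}\}$ for $n<i<2n$, and $A_{2n}=\{|x-y|\le\kappa2^{-2n}\}$. These $n$ sets cover $\{\tau_n>0\}$, and only the terms with $j\le i$ contribute on $A_i$. By Minkowski's inequality and Lemma \ref{lem:block},
\[
\|\tau_n\one_{A_i}\|_0\le\frac Cn2^{-ip/q}\sum_{j=n+1}^i2^{jd(q-1)/q}\le\frac Cn2^{-i\gamma/q}\le\frac Cn .
\]
Therefore $\|\tau_n\|_0^q\le Cn^{1-q}\to0$.
\end{proof}

\section{$\Gamma$-convergence of the Tsallis Schr\"odinger bridge}\label{sec:gamma}

Let $F_0=F$ in case (i) of Theorem \ref{thm:gamma} and $F_0=F^{\mathrm{ac}}$ in case (ii), and let $\ep_k\to0$. We prove the liminf and limsup inequalities separately.

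\begin{prop}\label{prop:liminf}
If $\pi_k\to\pi$ narrowly, then $F_0(\pi)\le\liminf_kF_{\ep_k}(\pi_k)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:liminf}]
We may assume that $F_{\ep_k}(\pi_k)$ is bounded and convergent. Then $\pi_k=\rho_kP$ and $\pi$ are couplings. By \eqref{eq:Fh}, a subsequence of $\rho_k$ converges weakly in $L^q(cP)$ to some $\rho$ with $\|\rho\|_0^q\le\lim_kF_{\ep_k}(\pi_k)$. We set $\rho=0$ on $\Delta$. If $\phi$ is continuous and vanishes near $\Delta$, then $\phi/c\in L^{q'}(cP)$, so $\int\phi\,d\pi=\int\phi\rho\,dP$. Thus $\pi=\rho P$ off $\Delta$, and $F(\pi)=\|\rho\|_0^q$.

In case (ii), we have $P(\Delta)=0$. Also $1/c\in L^{q'}(cP)$, since $pr<d$ and the marginal densities are bounded. Testing with $1/c$ gives $\int\rho\,dP=1$, so $\pi(\Delta)=0$.
\end{proof}

\begin{prop}\label{prop:limsup}
If $F_0(\pi)<\infty$, there are couplings $\rho_nP\to\pi$ with $\rho_n$ bounded and $\limsup_n\|\rho_n\|_0^q\le F_0(\pi)$. Consequently, there are $\pi_k\to\pi$ with $\limsup_kF_{\ep_k}(\pi_k)\le F_0(\pi)$.
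\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:limsup}]
Write $\pi=\rho P+\iota_\#m$. Take $\tau_n$ from Lemma \ref{lem:free} in case (i), and $\tau_n=0$ in case (ii). Fix $0<\theta<1$, and let $s_n$ be the density of the product of the subcoupling $(\theta+(1-\theta)(\rho-n)_+)P$. The mass and the two marginal densities of this subcoupling decrease to $\theta$. Hence $s_n\le1/\theta$ and $s_n\to\theta$ $P$-a.e. The function
\[
\rho_n=(1-\theta)\big(\min\{\rho,n\}+\tau_n\big)+s_n
\]
is the bounded density of a coupling. We have $\rho_nP\to(1-\theta)\pi+\theta P$ and
\[
\limsup_{n\to\infty}\|\rho_n\|_0\le(1-\theta)\|\rho\|_0+\theta\|1\|_0 .
\]
A diagonal argument as $\theta\to0$ proves the first assertion. For fixed $n$, \eqref{eq:identity} gives $F_{\ep_k}(\rho_nP)\to\|\rho_n\|_0^q$, so another diagonal argument proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
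The two propositions give the $\Gamma$-convergence. Since $\Pi(\mu,\nu)$ is compact and $F_0(P)<\infty$, the minimum values converge, and every cluster point of $\pi_\ep$ minimizes $F_0$. By strict convexity, all minimizers have the same density off $\Delta$. The first marginal then determines the condensate. Hence the minimizer is unique and the whole family converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
(i) Suppose that $J_0(f,g)>-\infty$, and write $\Phi(x,y)=f(x)-g(y)$. For every $m\le\mu\wedge\nu$, Lemma \ref{lem:free} and H\"older's inequality give
\[
\int(f-g)\,dm=\int\Phi\,\tau_n\,dP\le\|\tau_n\|_0\Big(\int\Phi_+^{q'}c^{-r}\,dP\Big)^{1/q'}\to0 .
\]
Thus $f\le g$ $(\mu\wedge\nu)$-a.e. We also have
\[
\int f\,d\mu-\int g\,d\nu=\int\Phi\rho_*\,dP+\int(f-g)\,dm_* .
\]
By \eqref{eq:young}, it follows that $J_0(f,g)\le\SB_{q,0}$, and that equality forces $f=g$ $m_*$-a.e.\ and \eqref{eq:opt}.

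It remains to construct a pair with $J_0(f,g)\ge\SB_{q,0}$. We use alternating maximization, as in \cite{DG}. For $0<h\le1$, define $J_h$ by replacing $c^{-r}$ with $c_h^{-r}$ in $J_0$. Let $L=1+\max c$. For fixed $g$, the functional $J_h(\cdot,g)$ is maximized by the function $f$ determined by
\[
\int(f(x)-g(y))_+^r\,c_h(x,y)^{-r}\,d\nu(y)=1\qquad(x\in X).
\]
Since $c_h\le L$ and $r\ge1$, Jensen's inequality gives $\inf g\le f\le\int g\,d\nu+L$. Similarly, the best $g$ for fixed $f$ satisfies $\int f\,d\mu-L\le g\le\sup f$.

Start from any pair with $J_h(f,g)\ge0=J_h(0,0)$, and add a common constant so that $\int g\,d\nu=0$. After optimizing $f$, we have $f\le L$, and $\int f\,d\mu\ge0$ because $J_h\ge0$. Optimizing $g$ then gives $|g|\le L$, and optimizing $f$ again gives $|f|\le2L$. Thus the supremum of $J_h$ may be taken over the set $\{|f|,|g|\le2L\}$. This set is weakly compact in $L^2(\mu)\times L^2(\nu)$. On it, $J_h$ is concave and strongly continuous, hence weakly upper semicontinuous. Therefore it contains a pair $(f_h,g_h)$ maximizing $J_h$ among all bounded pairs.

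The first variation shows that $\rho=(f_h(x)-g_h(y))_+^rc_h^{-r}$ is the density of a coupling. By the equality case of \eqref{eq:young},
\[
J_h(f_h,g_h)=\|\rho\|_h^q\ge\SB_{q,0}.
\]
Let $(f,g)$ be a weak cluster point as $h\to0$. Since $J_{h'}\ge J_h$ for $h'\ge h$, upper semicontinuity gives $J_{h'}(f,g)\ge\SB_{q,0}$ for every $h'\in(0,1]$. By monotone convergence, $J_0(f,g)\ge\SB_{q,0}$.

(ii) The value $\SB_{q,0}$ is finite and symmetric. It vanishes exactly when some coupling is concentrated on $\Delta$, that is, when $\mu=\nu$. Let $\rho_{12}$ and $\rho_{23}$ be bounded coupling densities for $(\mu_1,\mu_2)$ and $(\mu_2,\mu_3)$. Then
\[
\rho_{13}(x,z)=\int\rho_{12}(x,y)\rho_{23}(y,z)\,d\mu_2(y)
\]
is a coupling density for $(\mu_1,\mu_3)$. With $a=\max\{p/q,1\}$ and $0<\theta<1$, we have
\[
|x-z|^{p/q}\le\theta^{1-a}|x-y|^{p/q}+(1-\theta)^{1-a}|y-z|^{p/q}.
\]
Apply Minkowski's inequality, followed by Jensen's inequality for the probability measures $\rho_{23}(y,z)\,d\mu_2(y)$ and $\rho_{12}(x,y)\,d\mu_2(y)$, respectively. This gives
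\[
\|\rho_{13}\|_0\le\theta^{1-a}\|\rho_{12}\|_0+(1-\theta)^{1-a}\|\rho_{23}\|_0 .
\]
By Proposition \ref{prop:limsup}, the numbers $d_{ij}=\SB_{q,0}(\mu_i,\mu_j)^{1/(aq)}$ satisfy $d_{13}^a\le\theta^{1-a}d_{12}^a+(1-\theta)^{1-a}d_{23}^a$. The infimum of the right-hand side over $\theta$ is $(d_{12}+d_{23})^a$.
\end{proof}

\section{Convergence rate of the Tsallis Schr\"odinger bridge}\label{sec:rate}

In this section $\gamma>0$. Finiteness of $F(\pi_*)$ alone gives no rate, since $\rho_*$ may be very singular near $\Delta$. The following lemma extracts the necessary bound from minimality.

\begin{lem}\label{lem:shell}
For $0<h\le1$,
\[
\int_{\{|x-y|>h\}}\rho_*^q\,dP\le Ch^{-d(q-1)}.
\]
If $q<2$, the left-hand side is $o(h^{-d(q-1)})$ as $h\to0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:shell}]
Let $M(\ell)=\pi_*(\{0<|x-y|\le\ell\})$, so that $M\le1$ and $M(\ell)\to0$ as $\ell\to0$. For $\ell\le\diam X$, take a grid of side $\ell/(4\sqrt d)$. At most $C\ell^{-d}$ blocks $Q\times Q'$ meet $\{(x,y)\in X^2:\ell<|x-y|\le2\ell\}$, and $\ell/2\le|x-y|\le3\ell$ on each of them. If such a block has positive mass, replacing $\pi_*|_{Q\times Q'}$ by its product gives another coupling. Minimality and \eqref{eq:product} yield
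\[
(\ell/2)^p\int_{Q\times Q'}\rho_*^q\,dP\le(3\ell)^p\,\pi_*(Q\times Q')^{2-q}.
\]
We sum over the blocks using \eqref{eq:concave}, and then over $\ell=2^jh$, to obtain
\[
h^{d(q-1)}\int_{\{|x-y|>h\}}\rho_*^q\,dP\le C\sum_{j\ge0}2^{-jd(q-1)}M(3\cdot2^jh)^{2-q}.
\]
The series is bounded. If $q<2$, it tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Step 1: reduction to the condensate.} The first inequality in \eqref{eq:rate} follows from \eqref{eq:Fh}. Let $\lambda_h$ be the restriction of $\pi_*$ to $\{0<|x-y|\le h\}$, and set
\[
\eta(h)=h^p\left(\int_{\{|x-y|>h\}}\rho_*^q\,dP+\int\sigma_h[\lambda_h]^q\,dP\right).
\]
By Lemmas \ref{lem:block} and \ref{lem:shell}, $\eta(h)\le Ch^\gamma$, and $\eta(h)=o(h^\gamma)$ if $q<2$.

Let $R\ge\kappa$, and let $\tau\ge0$ be a density that vanishes for $|x-y|>Rh$ and such that both marginals of $\tau P$ equal $m_*$. Then
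\[
\rho=\rho_*\one_{\{|x-y|>h\}}+\sigma_h[\lambda_h]+\tau
\]
is the density of a coupling. On $\{|x-y|>Rh\}$ it equals $\rho_*$, so this region contributes at most $\SB_{q,0}+\eta(h)$ to $\|\rho\|_h^q$. On the complement we use $c_h\le(1+R^p)h^p$ and Minkowski's inequality. This gives
\begin{equation}\label{eq:reduction}
\SB_{q,\ep}-\SB_{q,0}\le\eta(h)+\Big(\|\tau\|_h+2\big((1+R^p)\eta(h)\big)^{1/q}\Big)^q .
\end{equation}
Taking $R=\kappa$ and $\tau=\sigma_h[m_*]$ proves \eqref{eq:rate}.

\emph{Step 2: the exact upper bound.} We first fix notation. Let $N$ be a Lebesgue null Borel set carrying the singular parts of $\mu$ and $\nu$, and hence the singular part $m^s$ of $m_*$. Since $w\le\min\{u,v\}$ a.e., the sets
\[
G_n=\{x\in X\setminus N:\ 1/n\le w\le\min\{u,v\},\ \max\{u,v\}\le n\}
\]
increase to $\{w>0\}$ up to a null set. Let $I$ be the integral in \eqref{eq:exact}, and let $I_n$ be the same integral over $G_n$. Then $I_n\uparrow I\le\int_{\{w>0\}}w^{2-q}\,dx<\infty$. Put
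\[
k(z)=(1+|z|^p)^{-r},\qquad Z=\int_{\R^d}k\,dz,\qquad Z_R=\int_{|z|\le R}k\,dz .
\]
Here $Z<\infty$ because $pr>d$, and scaling gives $Z^{1-q}h^\gamma=K_{d,p,q}\,\ep^{\gamma/p}$.

Assume $q<2$. Following the strategy of \cite{CGN}, we build a subcoupling with the optimal local profile and complete it by blocks. Let $w_n=w\one_{G_n}$ and $\chi=Z_R^{-1}k\one_{\{|z|\le R\}}$. The measure
\[
\tau'P=\min\{w_n(x),w_n(y)\}\,h^{-d}\chi\Big(\frac{y-x}h\Big)\,dx\,dy
\]
is symmetric, so its two marginals equal one measure $m'\le w_n\,dx$. By continuity of translations in $L^1$, the mass of $m'$ tends to $\int w_n\,dx$ as $h\to0$. For the same reason, and since $(1+|z|^p)k^q=k$,
\begin{align*}
h^{-\gamma}\|\tau'\|_h^q
&=\iint_{\{x,\,x+hz\in G_n\}}(1+|z|^p)\chi(z)^q\,\frac{\min\{w(x),w(x+hz)\}^q}{(u(x)v(x+hz))^{q-1}}\,dx\,dz\\
&\to Z_R^{1-q}I_n .
\end{align*}
The density $\tau=\tau'+\sigma_h[w\,dx-m']+\sigma_h[m^s]$ is admissible in \eqref{eq:reduction}. By Lemma \ref{lem:block},
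\[
\limsup_{h\to0}h^{-\gamma/q}\|\tau\|_h\le(Z_R^{1-q}I_n)^{1/q}+C\Big(\int(w-w_n)\,dx\Big)^{(2-q)/q}.
\]
We insert this in \eqref{eq:reduction}, and then let $n\to\infty$ and $R\to\infty$. The result is
\[
\limsup_{h\to0}h^{-\gamma}(\SB_{q,\ep}-\SB_{q,0})\le Z^{1-q}I .
\]

\emph{Step 3: the lower bound.} Here $q=2$ is allowed. Write $\pi_\ep=\rho_\ep P$. By \eqref{eq:opt},
\[
\int c\rho_*^{q-1}\rho_\ep\,dP\ge\int(f(x)-g(y))\,d\pi_\ep=\SB_{q,0}.
\]
Therefore
\[
\SB_{q,\ep}+h^p-\SB_{q,0}\ge\int\big[c_h\rho_\ep^q-qc\rho_*^{q-1}\rho_\ep+(q-1)c\rho_*^q\big]\,dP .
\]
The integrand is nonnegative by convexity. Fix $A$ with $qA^{1-q}<1$. On $\{\rho_\ep>A\rho_*\}$, the integrand is at least $(1-qA^{1-q})c_h\rho_\ep^q$. With $\tilde\rho=\rho_\ep\one_{\{\rho_\ep>A\rho_*\}}$, we get
\begin{equation}\label{eq:lower1}
\SB_{q,\ep}+h^p-\SB_{q,0}\ge(1-qA^{1-q})\|\tilde\rho\|_h^q .
\end{equation}

For $\delta>0$, define
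\[
\varphi=\Big(\frac w{Zuv}\Big)^{q-1}\one_{G_n},\qquad\Psi(x,y)=\varphi(x)\one_{G_n}(y)\Big(1-\frac{|x-y|}\delta\Big)_+ .
\]
Apply \eqref{eq:young} with $a=c_h$ and $s=h^\gamma\Psi$. Since $\tilde\rho\ge\rho_\ep-A\rho_*$ and $h^{\gamma r}c_h^{-r}=h^{-d}k((y-x)/h)$,
\begin{equation}\label{eq:lower2}
\begin{split}
h^{-\gamma}\|\tilde\rho\|_h^q\ge{}&q\int\Psi\,d\pi_\ep-qA\int\Psi\rho_*\,dP\\
&-(q-1)\int\Psi^{q'}h^{-d}k\Big(\frac{y-x}h\Big)\,dP .
\end{split}
\end{equation}
As $h\to0$, the last integral tends to $Z\int\varphi^{q'}uv\,dx$. The first tends to
\[
\int\Psi\,d\pi_*=\int\varphi w\,dx+\int\Psi\rho_*\,dP .
\]
Indeed, $\pi_\ep\to\pi_*$ narrowly with fixed marginals, and $\varphi$ and $\one_{G_n}$ can be approximated in $L^1(\mu)$ and $L^1(\nu)$ by uniformly bounded continuous functions. Finally, $\int\Psi\rho_*\,dP\to0$ as $\delta\to0$. Thus \eqref{eq:lower2} gives
\[
\liminf_{h\to0}h^{-\gamma}\|\tilde\rho\|_h^q\ge q\int\varphi w\,dx-(q-1)Z\int\varphi^{q'}uv\,dx=Z^{1-q}I_n .
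\]
We combine this with \eqref{eq:lower1} and $h^p=o(h^\gamma)$. Letting $n\to\infty$ and $A\to\infty$ completes the proof.
\end{proof}

\section{Sharpness of the range of condensation}\label{sec:window}

We first explain the threshold $\gamma=1$. If $f=g$ on a ball, then \eqref{eq:opt} shows that the mass moving within the ball is comparable to
\[
\iint\frac{|f(x)-f(y)|^r}{|x-y|^{d+\gamma r}}\,dx\,dy .
\]
For $\gamma\ge1$, this integral is finite only when $f$ is constant \cite{BBM,Bre}. We need a quantitative form of this obstruction for a contact set that is merely measurable, and a converse for $\gamma<1$. Both will follow from one translation estimate.

In this section $\gamma\ge0$, and $\mu,\nu$ have densities $u,v$ that are positive and $C^2$ in an open set $\Omega\subset X$. Let $(f,g)$ be the bounded maximizer from Theorem \ref{thm:dual}. We modify it on a null set so that $f\le g$ everywhere in $\Omega$, and set
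\[
H_z(x)=(f(x)-g(x+z))_+,\qquad E=\{x\in\Omega:f(x)=g(x)\}.
\]
Fix open sets $U\Subset V\Subset W\Subset\Omega$. Constants may now also depend on these sets, on $\Omega$, and on local $C^2$ bounds for $\log u$ and $\log v$.

\subsection{A translation estimate}

Define
\[
\Lambda=\SB_{q,0}+\int_W(g-f)\,dx+\|u-v\|_{C^2(W)}\inf_{a\in\R}\int_W|g-a|\,dx .
\]
The next lemma uses the variational form of the method of difference quotients (see \cite{Sav}, and \cite{BL} for related estimates for the fractional $p$-Laplacian).

\begin{lem}\label{lem:transl}
There is $\delta>0$ such that, for $e\in\R^d$ with $|e|\le\delta$,
\[
\int_U\int_{|z|\le\delta}\frac{|H_z(x+e)-H_z(x)|^{q'}}{|z|^{pr}}\,dz\,dx\le C\Lambda|e|^2 .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:transl}]
Choose $\xi\in C_c^\infty(W)$ with $\xi=1$ on $V$. For small $e$, the map $T_e(x)=x+\xi(x)e$ is a diffeomorphism preserving $W$. Denote its inverse by $S_e$, and write $\phi_e=(\phi\circ S_e)\det DS_e$ for a function $\phi$. Let $H(x,y)=(f(x)-g(y))_+$ and $j(e)=J_0(f\circ T_e,g\circ T_e)$. A change of variables gives
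\[
j(e)=q\int(fu_e-gv_e)\,dx-(q-1)\int H^{q'}c^{-r}\,\Theta_e\,dP,
\]
where
\[
\Theta_e(x,y)=\frac{u_e(x)}{u(x)}\,\frac{v_e(y)}{v(y)}\left(\frac{|x-y|}{|S_e(x)-S_e(y)|}\right)^{pr}
\]
and the density ratios equal $1$ outside $W$.

The maps $S_e$ are uniformly bi-Lipschitz, and their first two derivatives in $e$ are uniformly Lipschitz in $x$. Hence $|\Theta_e+\Theta_{-e}-2|\le C|e|^2$. By \eqref{eq:opt}, $\int H^{q'}c^{-r}\,dP=\SB_{q,0}$.

For the linear term, let $\mathcal L\phi=\phi_e+\phi_{-e}-2\phi$. This function vanishes outside $W$, has integral zero, and is bounded by $C|e|^2\|\phi\|_{C^2(W)}$. For every $a\in\R$,
\[
\int(f\mathcal Lu-g\mathcal Lv)\,dx=\int_W\big[(f-g)\mathcal Lu+(g-a)\mathcal L(u-v)\big]\,dx .
\]
These estimates give $j(e)+j(-e)\ge2j(0)-C\Lambda|e|^2$. Since $j(-e)\le j(0)$, we obtain $j(0)-j(e)\le C\Lambda|e|^2$.

Because $q'\ge2$, Clarkson's inequality implies that for $s,s'\in\R$,
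\[
\Big(\frac{s+s'}2\Big)_+^{q'}\le\frac{s_+^{q'}+(s')_+^{q'}}2-\Big|\frac{s_+-s'_+}2\Big|^{q'}.
\]
The value of $J_0$ at the midpoint of $(f,g)$ and $(f\circ T_e,g\circ T_e)$ is at most $j(0)$. Therefore
\[
\int|H(T_e(x),T_e(y))-H(x,y)|^{q'}c^{-r}\,dP\le C(j(0)-j(e))\le C\Lambda|e|^2 .
\]
Restricting the integral to $V\times V$ proves the lemma.
\end{proof}

Fix $0<\ell_0\le\delta/8$ so small that $10\ell_0$ is less than $1$, less than $\diam U$, and less than the distances from $U,V,W$ to the complements of $V,W,\Omega$, respectively. For $x\in U$ and a Borel set $G\subset U$, define
\begin{align*}
O_z(x)&=\left(|z|^{-d}\int_{|e|\le2|z|}|H_z(x+e)-H_z(x)|^{q'}\,de\right)^{1/q'},\\
[H]_{G,\ell}&=\left(\ell^{-d}\int_{\ell<|z|\le2\ell}\int_GH_z(x)^{q'}\,dx\,dz\right)^{1/q'},
\end{align*}
and define $[O]_{G,\ell}$ in the same way. Integrating Lemma \ref{lem:transl} over $|e|\le4\ell$ gives
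\begin{equation}\label{eq:O}
[O]_{U,\ell}\le C\Lambda^{1/q'}\ell^\beta\quad(\ell\le2\ell_0),\qquad\beta=\frac{\gamma r+2}{q'}=\frac{\gamma+2(q-1)}q .
\end{equation}
Note that $\beta>\gamma$ if $\gamma<1$, and $\beta>1$ if $\gamma\ge1$.

\begin{lem}\label{lem:double}
For $x\in U$ and $0<|z|\le2\ell_0$,
\begin{equation}\label{eq:A}
2H_z(x)\le H_{2z}(x)+C\big(O_z(x)+O_{2z}(x)\big).
\end{equation}
If, in addition, $|E\cap B(x,|z|)|\ge\frac12|B(x,|z|)|$, then
\begin{equation}\label{eq:B}
H_{2z}(x)\le2H_z(x)+C\big(O_z(x)+O_{2z}(x)\big).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:double}]
We use the identity
\[
f(y)-g(y+2z)=[f(y)-g(y+z)]+[f(y+z)-g(y+2z)]+(g-f)(y+z).
\]
If both brackets are positive, then $g\ge f$ gives $H_{2z}(y)\ge H_z(y)+H_z(y+z)$, and hence
\[
2H_z(y)\le H_{2z}(y)+2|H_z(y+z)-H_z(y)| .
\]
This last inequality is immediate if either bracket is nonpositive. Average it over $y\in B(x,|z|)$. By H\"older's inequality, replacing the arguments $y$ and $y+z$ by $x$ costs at most $C(O_z(x)+O_{2z}(x))$. This proves \eqref{eq:A}.

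If $y+z\in E$, the identity gives $H_{2z}(y)\le H_z(y)+H_z(y+z)$. Averaging over the points $y$ with $y+z\in E\cap B(x,|z|)$ proves \eqref{eq:B} in the same way.
\end{proof}

\subsection{Persistence of the condensate}

\begin{prop}\label{prop:rest}
If $0\le\gamma<1$, there is $\vartheta=\vartheta(d,p,q)>0$ such that
\[
\mu(U)-m_*(U)\le C\,\SB_{q,0}^{\vartheta}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:rest}]
Choose $\alpha$ with $\gamma<\alpha<\min\{\beta,1\}$. The uniform bound on $f$ and $g$ gives $\Lambda\le C$ and $[H]_{U,\ell}\le C$. By \eqref{eq:A} and \eqref{eq:O}, for $\ell\le\ell_0$,
\[
\ell^{-\alpha}[H]_{U,\ell}\le2^{\alpha-1}(2\ell)^{-\alpha}[H]_{U,2\ell}+C .
\]
Iteration yields $[H]_{U,\ell}\le C\ell^\alpha$. Since $\rho_*(x,x+z)=H_z(x)^r|z|^{-pr}$, H\"older's inequality gives
\[
\pi_*(\{x\in U,\ \ell<|x-y|\le2\ell\})\le C\ell^{-\gamma r}[H]_{U,\ell}^r\le C\ell^{(\alpha-\gamma)r}.
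\]
It also gives $\pi_*(\{|x-y|>\ell\})\le\ell^{-p/q}\SB_{q,0}^{1/q}$. Summing over dyadic shells, we obtain
\[
\mu(U)-m_*(U)\le C\ell^{(\alpha-\gamma)r}+\ell^{-p/q}\SB_{q,0}^{1/q}\qquad(0<\ell\le\ell_0).
\]
If $0<\SB_{q,0}\le\ell_0^{2p}$, we take $\ell=\SB_{q,0}^{1/(2p)}$. In the remaining cases the assertion is immediate.
\end{proof}

For $q<2$, the cost is small whenever $\mu$ and $\nu$ are close in total variation. Indeed, leaving $\mu\wedge\nu$ at rest and applying \eqref{eq:product} to the remainder gives $\SB_{q,0}\le C\|\mu-\nu\|_{\mathrm{TV}}^{2-q}$. This proves the statement about translated cubes in Section \ref{sec:intro}.

\subsection{Small perturbations of a marginal}

We now take $\mu$ and $\nu=\nu_t$ as in Theorem \ref{thm:window}, and choose $U,V,W$ convex with $\operatorname{supp}\psi\subset U$. The objects $f,g,H,E,\Lambda$ depend on $t$. Constants may depend on $\mu$ and $\psi$, but not on $t$. Set
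\[
\Sigma(t)=\int_t^1s^{(q-\gamma)r-1}\,ds,\qquad\omega(t)=t^q\,\Sigma(t)^{1-q}.
\]
The function $\omega(t)$ is comparable to the right-hand side of \eqref{eq:response}. We also write
\[
A_U=\iint_{U\times U}(g(x)-g(y))_+\,dx\,dy,\qquad
\mathcal E(G,\ell)=\int_G\int_{|z|\le\ell}\frac{H_z(x)^{q'}}{|z|^{pr}}\,dz\,dx .
\]
With $\bar g$ the mean of $g$ on $U$, we have $\int_U|g-\bar g|\,dx\le CA_U$. By \eqref{eq:opt}, $\mathcal E(W,\ell_0)\le C\,\SB_{q,0}$.

\begin{lem}\label{lem:response}
For small $t>0$, we have $\SB_{q,0}\asymp\omega(t)$ and $\Lambda\le C\omega(t)$. Moreover, there is $C_1\ge1$ such that
\begin{equation}\label{eq:short}
\frac{\omega(t)}{\Sigma(t)}\int_{C_1t}^\ell s^{(q-\gamma)r-1}\,ds\le C\,\mathcal E(U,\ell)\qquad(C_1t\le\ell\le\ell_0).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:response}]
Let $a=\frac12\int\psi^2\,d\mu>0$. For $\lambda>0$, test $J_0$ with $\tilde f=-\lambda(\psi+at)$ and $\tilde g=-\lambda\psi$. Then $\int\tilde f\,d\mu-\int\tilde g\,d\nu_t=\lambda at$. Since $\psi$ is Lipschitz,
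\[
(\tilde f(x)-\tilde g(y))_+\le C\lambda|x-y|\one_{\{|x-y|>t/C\}} .
\]
The marginal densities are bounded, so
\begin{equation}\label{eq:low}
\SB_{q,0}\ge\sup_{\lambda>0}\big\{q\lambda at-C\lambda^{q'}\Sigma(t)\big\}\ge C^{-1}\omega(t).
\end{equation}
In the other direction, \eqref{eq:opt} and $\int\psi\,d\mu=0$ give
\begin{equation}\label{eq:gap}
\SB_{q,0}+\int(g-f)\,d\mu=-t\int g\psi\,d\mu\le CtA_U .
\end{equation}

To estimate $A_U$, let $0<s\le\ell_0$ and $n=\lceil\diam U/s\rceil$. For $x,y\in U$ and $z=(y-x)/n$, telescoping gives
\[
(g(x)-g(y))_+\le\sum_{i=0}^{n-1}\big[H_z(x+iz)+(g-f)(x+iz)\big].
\]
The map $(x,y)\mapsto(x+iz,z)$ has Jacobian $n^{-d}$. By convexity, it sends $U\times U$ into $U\times\{|z|\le s\}$. Integrating and using \eqref{eq:gap}, we find
\[
sA_U\le Cs^{-d}\int_{|z|\le s}\int_UH_z\,dx\,dz+CtA_U .
\]
For $s\ge C_1t$ with $C_1$ large, the last term can be absorbed. H\"older's inequality then gives
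\[
(sA_U)^{q'}\le Cs^{-d}\int_{|z|\le s}\int_UH_z^{q'}\,dx\,dz .
\]
Multiply by $s^{-\gamma r-1}$ and integrate over $(C_1t,\ell)$. By Fubini's theorem,
\begin{equation}\label{eq:chain}
A_U^{q'}\int_{C_1t}^\ell s^{(q-\gamma)r-1}\,ds\le C\,\mathcal E(U,\ell).
\end{equation}

For $\ell=\ell_0$ and small $t$, \eqref{eq:chain} and \eqref{eq:gap} imply $A_U^{q'}\Sigma(t)\le C\,\SB_{q,0}\le CtA_U$. Hence $tA_U\le C\omega(t)$. Together with \eqref{eq:low} and \eqref{eq:gap}, this shows that
\[
\SB_{q,0}\asymp tA_U\asymp\omega(t),\qquad\int(g-f)\,d\mu\le C\omega(t).
\]
In particular $A_U^{q'}\asymp\omega(t)/\Sigma(t)$, so \eqref{eq:chain} gives \eqref{eq:short}. The same argument with $W$ in place of $U$ gives $tA_W\le C\omega(t)$. Since $\|u-v\|_{C^2(W)}\le Ct$, we conclude that $\Lambda\le C\omega(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Part (i) is contained in Theorem \ref{thm:gamma}, and \eqref{eq:response} in Lemma \ref{lem:response}. If $0\le\gamma<1$, Proposition \ref{prop:rest} and \eqref{eq:response} give $m_t(U)\to\mu(U)$ for every open $U\Subset\Omega$. This proves (ii).

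Let $\gamma\ge1$, and suppose that $m_t(X)\to1$ along a sequence $t\to0$. All limits in $t$ below are taken along this sequence. Since $m_t\le\mu$ is concentrated on $E$, we have $|V\setminus E|\to0$. Define
\[
G=\big\{x\in U:\ |E\cap B(x,s)|\ge\tfrac12|B(x,s)|\text{ for all }0<s\le\ell_0\big\}.
\]
The Hardy--Littlewood maximal inequality gives $|U\setminus G|\le C|V\setminus E|\to0$. We show that short jumps then carry less energy than \eqref{eq:short} requires.

For $x\in G$ and $0<|z|\le\ell_0$, iterating \eqref{eq:B} gives
\begin{equation}\label{eq:iterate}
H_z(x)\le2^jH_{2^{-j}z}(x)+C\sum_{i=0}^j2^iO_{2^{-i}z}(x).
\end{equation}
Fix $t$ and $\ell\le\ell_0/2$. Using $\rho_*(x,x+z)=H_z(x)^r|z|^{-pr}$ and a change of variables, we have
\begin{multline*}
\int_{\ell<|z|\le2\ell}\int_U\big(2^jH_{2^{-j}z}(x)\big)^r\,dx\,dz\\
\le C\ell^{pr}\,2^{jr(1-\gamma)}\,\pi_*(\{0<|x-y|\le2^{1-j}\ell\}).
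\end{multline*}
The right-hand side tends to zero as $j\to\infty$, because $\gamma\ge1$. Thus the first term on the right of \eqref{eq:iterate} tends to zero a.e.\ along a subsequence. By \eqref{eq:O} and $\beta>1$,
\[
[H]_{G,\ell}\le C\sum_{i\ge0}2^i[O]_{U,2^{-i}\ell}\le C\Lambda^{1/q'}\ell^\beta .
\]
Since $\beta q'=\gamma r+2$, summation over dyadic shells gives
\begin{equation}\label{eq:good}
\mathcal E(G,\ell)\le C\Lambda\ell^2\qquad(\ell\le\ell_0).
\end{equation}

On $U\setminus G$ we use the inequality
\[
H_z(x)^{q'}\le C|H_z(x+e)-H_z(x)|^{q'}+CH_z(x+e)^{q'}.
\]
Multiply it by $|z|^{-pr}$, integrate over $x\in U\setminus G$ and $|z|\le\ell$, and average over $|e|\le\ell$. By Lemma \ref{lem:transl},
\begin{equation}\label{eq:bad}
\mathcal E(U\setminus G,\ell)\le C\Lambda\ell^2+C\ell^{-d}\,|U\setminus G|\,\mathcal E(V,\ell).
\end{equation}

Both $\Lambda$ and $\mathcal E(V,\ell)$ are at most $C\omega(t)$. Combining \eqref{eq:short}, \eqref{eq:good} and \eqref{eq:bad}, we obtain, for each fixed $\ell\le\ell_0$,
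\[
\lim_{t\to0}\frac1{\Sigma(t)}\int_{C_1t}^\ell s^{(q-\gamma)r-1}\,ds\le C\ell^2,
\]
with $C$ independent of $\ell$. If $\gamma\ge q$, the left-hand side is the positive constant $C_1^{(q-\gamma)r}$. If $1\le\gamma<q$, it equals $\ell^{(q-\gamma)r}$, which is at least $\ell$. In both cases a small $\ell$ gives a contradiction. This proves (iii).
\end{proof}

\section{Conclusions}

We have determined the zero-temperature limit of the Tsallis Schr\"odinger bridge problem \eqref{eq:SB}. It is a nonlinear transport problem different from the Monge--Kantorovich problem (Theorems \ref{thm:gamma} and \ref{thm:dual}), and its condensate governs the term of order $\ep^{\gamma/p}$ in the value (Theorem \ref{thm:rate}). The exponent $\gamma=p-d(q-1)$ has three critical values. At $\gamma=0$, mass becomes able to stay at rest. At $\gamma=1$, an arbitrarily small smooth perturbation begins to move a positive fraction of the mass. At $\gamma=q$, the cost of such a perturbation changes from order $t^q$ to order $t^\gamma$ (Theorem \ref{thm:window}).

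Some questions are not settled here. For $q=2$, we proved the sharp order in Theorem \ref{thm:rate}, but only the lower bound for the exact constant. We have not determined the convergence rate for $\gamma\le0$. For $\gamma\ge1$, it would be interesting to know whether the condensate vanishes completely for generic smooth marginals.

\end{document}
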